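\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\MC}{\ensuremath{\textsc{MC}}}
\newcommand{\DMC}{\ensuremath{\textsc{MC}^{\mathrm{def}}}}
\newcommand{\CSP}{\ensuremath{\textsc{CSP}}}
\newcommand{\QCSP}{\ensuremath{\textsc{QCSP}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\NL}{\ensuremath{\mathsf{NL}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\Exptime}{\ensuremath{\mathsf{Exptime}}}
\newcommand{\tp}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large\bf A Tetrachotomy for Fixed-point Model Checking Problems\\ on Finite Relational Structures}
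\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the expression complexity of the syntactic fragments of least fixed-point logic, on every fixed finite structure of finite relational signature. A fragment is given by a choice of connectives, quantifiers and (non-simultaneous) fixed-point operators, with or without equality. For four choices the operators add nothing, and one is left with constraint satisfaction, quantified constraint satisfaction or their duals. For every other choice containing a quantifier and an operator, we prove that model checking is in \Logspace, \NL-complete, \Ptime-complete or \Exptime-complete, according to decidable criteria on the structure. The border of polynomial time is thereby located with no complexity-theoretic assumption. For constraint satisfaction with greatest fixed points, quantified or not, the polynomial cases are exactly those in which a suitable core has an edge polymorphism. The same border separates \Ptime\ from \Pspace-complete for first-order sentences with non-recursive definitions.
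\end{abstract}

\section{Introduction}

Fix a logic and a finite relational structure $A$. The \emph{model checking problem} is then to decide whether a given sentence of the logic is true on $A$, and its complexity is what Vardi \cite{Vardi} calls \emph{expression complexity}. For suitable $A$ the problem is \Pspace-complete for first-order logic and \Exptime-complete for least fixed-point logic. Martin \cite{Martin} posed the finer question: if only some of the logical symbols are permitted, how does the complexity depend on $A$?

For first-order logic much is now known. Martin settled the positive fragments with one quantifier, other than those equivalent or dual to the \emph{constraint satisfaction problem} (\CSP), which is the fragment $\{\wedge,\exists\}$. The \CSP\ is always in \Ptime\ or \NP-complete, by the theorem of Bulatov and Zhuk \cite{Bulatov,Zhuk}. Madelaine and Martin \cite{MM} proved a tetrachotomy for $\{\wedge,\vee,\exists,\forall\}$. The \emph{quantified} constraint satisfaction problem (\QCSP), which is the fragment $\{\wedge,\exists,\forall\}$, has turned out to be much less orderly. It is always in $\Pi_2^{\mathsf P}$ or \Pspace-complete \cite{ZhukQ}, but it can be complete for \coNP, $\mathsf{DP}$, $\Theta_2^{\mathsf P}$ or $\Pi_2^{\mathsf P}$ \cite{ZM,ZhukQ}.

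Here we answer Martin's question for fixed-point logic. To the first-order symbols we add $\mu$ and $\nu$, the non-simultaneous least and greatest fixed-point operators. In $\{\wedge,\exists,\mu\}$, $\{\wedge,\exists,\forall,\mu\}$ and their two duals the operator is useless, and the problem is the first-order one. In every other fragment with a quantifier and an operator, and on every $A$, we show that the problem is in \Logspace, \NL-complete, \Ptime-complete or \Exptime-complete (Theorem~\ref{thm:main}). As $\Ptime\neq\Exptime$, this says unconditionally which of these problems can be solved in polynomial time.

The principal cases are $\{\wedge,\exists,\nu\}$ and $\{\wedge,\exists,\forall,\nu\}$, the \CSP\ and the \QCSP\ with recursion. Both are governed by a suitable core of $A$. Finite duality divides \NL\ from \Ptime-complete, and an edge polymorphism divides \Ptime\ from \Exptime-complete. This has little to do with the first-order complexity. Linear equations over a finite field remain in \Ptime. On the other hand, take the structure on $\{0,1,\mathit{on},\mathit{off}\}$ with the four singleton relations and
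\begin{equation}\label{eq:example}
S:=\{(\mathit{on},0,0),(\mathit{on},1,1)\}\ \cup\ \{\mathit{off}\}\times\{0,1\}^2 .
\end{equation}
Its \CSP\ amounts to undirected connectivity, yet with $\nu$ it becomes \Exptime-complete. We shall see that every hard core contains a switch of this kind. The method also classifies first-order sentences in which a subformula may be named and reused. Every fragment, the \QCSP\ included, then has a dichotomy between \Ptime\ and \Pspace-complete (Theorem~\ref{thm:def}).

The closest earlier work on succinct inputs concerns hierarchically specified instances. Lengauer and Wagner \cite{LW} studied particular graph problems, and Marathe et al.\ \cite{MHSR} classified Schaefer's problems, which is essentially the Boolean case of Theorem~\ref{thm:def} for $\{\wedge,\exists\}$. Finite duality is also the border of decidability for automatic instances \cite{CM}. Our algebraic tools come from the theory of few subpowers \cite{BIMMVW,IMMVW}, and above all from a theorem of Barto \cite{Barto}. The idea of using a failure of congruence modularity to evaluate lattice terms over equivalence relations is due to Bova, Chen and Valeriote \cite{BCV}, who obtained \coNP-hardness for the comparison of primitive positive formulae; see also \cite{CV}. Our switch is an idempotent form of their pentagon, as in \cite{Oprsal}. The treatment of finite duality follows \cite{LLT,LT}, and the power of $A$ with which we handle $\forall$ is the one used for \QCSP\ containment in \cite{CMM}.

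Section~2 contains the definitions, the two main theorems and some general lemmas. We then divide the fragments into classes, extending the division of \cite{Martin}. Section~3 treats the fragments whose problems always lie in \NL, Section~4 those related to the \CSP\ and the \QCSP, and Section~5 those that can express both conjunction and disjunction. Section~6 lists some questions, and the Appendix gives the polynomial-time algorithm.

\section{Preliminaries}

Unless we say otherwise, structures are finite and non-empty, with finitely many relations, each of positive arity. We write $|A|$ for the domain of $A$ and $||A||$ for its size. A relation is \emph{$x$-valid} if it contains $(x,\ldots,x)$. The structure $\overline A$ is obtained by complementing every relation of $A$, and $A^*$ by adding the unary relation $\{x\}$ for each $x\in|A|$. We write $A\to B$ if there is a homomorphism from $A$ to $B$. A structure $B$ has \emph{finite duality} if there is a finite set $\mathcal O$ of structures such that, for all $I$, we have $I\not\to B$ iff $O\to I$ for some $O\in\mathcal O$.

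A \emph{polymorphism} of $A$ is a homomorphism $f$ from a power $A^n$ to $A$. It is \emph{idempotent} if $f(x,\ldots,x)=x$ for all $x$. For $k\geq2$, a \emph{$k$-edge} operation is a $(k+1)$-ary operation $e$ satisfying
\[ e(y,y,x,\ldots,x)=e(y,x,y,x,\ldots,x)=x, \]
and also $e(x,\ldots,x,y,x,\ldots,x)=x$ whenever the single $y$ is in the fourth position or later. An \emph{edge polymorphism} is a polymorphism that is $k$-edge for some $k$. A Mal'tsev or near-unanimity polymorphism yields one.

Throughout, $\Gamma$ is a subset of $\{\neg,\wedge,\vee,\exists,\forall\}$ that contains a quantifier, and $\Delta\subseteq\{\mu,\nu\}$. The formulae of $\Gamma\cup\Delta$ are built with these symbols from atoms $R(\tp y)$ and $X(\tp y)$, where $R$ is a relation symbol and $X$ a relation variable. If $X$ occurs only positively in $\psi$ and $\tp x$ consists of distinct variables, then $[\mu X\tp x.\,\psi](\tp y)$ and $[\nu X\tp x.\,\psi](\tp y)$ say that $\tp y$ lies in the least, respectively greatest, fixed point of $X\mapsto\{\tp x:\psi\}$. Operators may be nested, and $\psi$ may have further free variables. As in \cite{Martin}, equality, when permitted, is counted among the relations of $A$. Our results thus cover each fragment both with and without equality. The problem $(\Gamma\cup\Delta)$-$\MC(A)$ asks whether a given sentence of $\Gamma\cup\Delta$ is true on $A$. Direct evaluation places it in \Exptime.

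A \emph{$\Gamma$-sentence with definitions} is a list $X_1(\tp x_1):=\psi_1,\ \ldots,\ X_m:=\psi_m$. Here $\psi_i$ is a first-order $\Gamma$-formula, with free variables among the distinct variables $\tp x_i$, which may use $X_j$ for $j<i$. The truth value of the list is that of the nullary $X_m$. The corresponding problem $\Gamma$-$\DMC(A)$ is in \Pspace, by recursive evaluation. Hardness always refers to logspace many-one reductions.

The \emph{dual} of a negation-free sentence or fragment is obtained by exchanging $\wedge$ with $\vee$, $\exists$ with $\forall$, and $\mu$ with $\nu$. A sentence is true on $A$ iff its dual is false on $\overline A$. All the complexity classes in our theorems are closed under complement, so one fragment from each dual pair suffices. We group the sets $\Gamma$ as follows.
\[
\begin{array}{ll}
\mbox{Class 0} & \mbox{those containing neither $\wedge$ nor $\vee$}\\
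\mbox{Class I} & \{\wedge,\forall\},\ \{\vee,\exists\}\\
\mbox{Class II} & \{\wedge,\exists\},\ \{\wedge,\exists,\forall\},\ \{\vee,\forall\},\ \{\vee,\exists,\forall\}\\
\mbox{Class III} & \mbox{those containing at least two of $\neg,\wedge,\vee$}
\end{array}
\]
For $\Gamma$ in Class I or II, call $\Delta$ \emph{idle} if $\wedge\in\Gamma$ and $\Delta=\{\mu\}$, or if $\vee\in\Gamma$ and $\Delta=\{\nu\}$. Two structures are \emph{$\Gamma$-equivalent} if they satisfy the same first-order $\Gamma$-sentences. We call $A$ \emph{$\Gamma$-trivial} if it is $\Gamma$-equivalent to a one-element structure.

Let $\Gamma$ be $\{\wedge,\exists\}$ or $\{\wedge,\exists,\forall\}$. Put $r:=0$ in the first case and $r:=||A||$ in the second. Let $E$ be the power of $A$ whose elements are the functions $|A|^r\to|A|$, and let $\pi_1,\ldots,\pi_r\in|E|$ be the projections. The \emph{$\Gamma$-core} of $A$ is a smallest induced substructure $C$ of $E$ for which there is a homomorphism $E\to C$ fixing each $\pi_i$. When $r=0$ this is the usual core. For the other two sets in Class II, the $\Gamma$-core of $A$ means that of $\overline A$ for the dual set.

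\begin{theorem}\label{thm:main}
Let $\Delta$ be non-empty and not idle. If $\Gamma$ is in Class 0, or $A$ is $\Gamma$-trivial, then $(\Gamma\cup\Delta)$-$\MC(A)$ is in \Logspace. Otherwise the following hold.
\begin{itemize}
\item[$(i)$] If $\Gamma$ is in Class I, the problem is \NL-complete.
\item[$(ii)$] If $\Gamma$ is in Class II, let $C$ be the $\Gamma$-core of $A$. The problem is \NL-complete if $C^*$ has finite duality. Failing that, it is \Ptime-complete if $C$ has an edge polymorphism, and \Exptime-complete if $C$ has none.
\item[$(iii)$] If $\Gamma$ is in Class III, the problem is \Exptime-complete.
\end{itemize}
It is decidable, given $\Gamma$ and $A$, which case applies.
\end{theorem}

\begin{theorem}\label{thm:def}
The problem $\Gamma$-$\DMC(A)$ is \Pspace-complete if $\Gamma$ is in Class II and the $\Gamma$-core of $A$ has no edge polymorphism, or if $\Gamma$ is in Class III and $A$ is not $\Gamma$-trivial. In all other cases it is in \Ptime.
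\end{theorem}

The rest of this section disposes of the degenerate cases and prepares the reductions.

\begin{lemma}\label{lem:unfold}
Let $\varphi$ be a formula of $\Gamma\cup\{\mu,\nu\}$ without free relation variables, or a $\Gamma$-formula with definitions, and let $N\geq1$. On structures of size at most $N$, $\varphi$ is equivalent to a first-order $\Gamma$-formula or to a truth constant. Hence $\Gamma$-equivalent structures agree on all such sentences.
\end{lemma}
\begin{proof}
Expand the definitions. Working outwards, replace each operator of arity $k$ by the $N^k$-th stage of its iteration, starting from false for $\mu$ and from true for $\nu$. This requires only substitution and renaming of variables. Finally, simplify the truth constants away.
\end{proof}

Call an operator \emph{vacuous} if its relation variable does not occur in its body.

\begin{lemma}\label{lem:idle}
Vacuous operators can be removed in logarithmic space. If $\Gamma\subseteq\{\wedge,\exists,\forall\}$, every sentence of $\Gamma\cup\{\mu,\nu\}$ with a non-vacuous $\mu$ is false.
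\end{lemma}
\begin{proof}
Once bound variables are renamed apart, a vacuous operator merely substitutes $\tp y$ for $\tp x$. The final name of each variable is found by following these substitutions outwards.

Let $[\mu X\tp x.\,\psi](\tp y)$ be non-vacuous, and take $X$ empty. An atom of $X$ is then false under every assignment. This property passes upwards through $\wedge$, the quantifiers and both operators. So it holds of $\psi$, and the least fixed point is empty. It then passes in the same way to the whole sentence.
\end{proof}

When $\Delta$ is idle, therefore, a syntactic check leaves us with the first-order problem $\Gamma$-$\MC(A)$. In Class I that problem is in \Logspace\ \cite{Martin}. In Class II we obtain the four exceptions named in the Introduction.

\begin{proposition}\label{prop:low}
If $\Gamma$ is in Class 0, or $A$ is $\Gamma$-trivial, then $(\Gamma\cup\{\mu,\nu\})$-$\MC(A)$ is in \Logspace\ and $\Gamma$-$\DMC(A)$ is in \Ptime.
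\end{proposition}
\begin{proof}
A sentence of Class 0 has a single atom. If this is $X(\tp y)$, the subformula binding $X$ is false for $\mu$ and true for $\nu$, and we count the negations outside it. Otherwise all operators are vacuous. After removing them, together with vacuous quantifiers and double negations, we have one of finitely many sentences, up to renaming. Definitions in Class 0 can be expanded in polynomial time.

If $A$ is $\Gamma$-trivial, we may assume $||A||=1$ by Lemma~\ref{lem:unfold}. Quantifiers can be ignored and relations are truth values. A monotone $f:\{0,1\}\to\{0,1\}$ has least fixed point $f(0)$ and greatest fixed point $f(1)$. So we replace the atoms bound by $\mu$ with $0$ and those bound by $\nu$ with $1$, and evaluate a Boolean sentence, which takes logarithmic space \cite{Lynch}. With definitions we evaluate a Boolean circuit.
\end{proof}

A set of Class III containing $\neg$ expresses all five first-order symbols, by de Morgan's laws. Up to this and duality, the next lemma covers Classes I to III.

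\begin{lemma}\label{lem:pair}
The structure $A$ is $\Gamma$-trivial iff the following holds.
\begin{itemize}
\item[$(a)$] For $\Gamma=\{\wedge,\forall\}$: every relation that is $x$-valid for all $x$ is full.
\item[$(b)$] For $\Gamma=\{\wedge,\exists\}$ or $\{\wedge,\vee,\exists\}$: for some $x$, every non-empty relation is $x$-valid.
\item[$(c)$] For $\Gamma\supseteq\{\wedge,\exists,\forall\}$: every relation is empty or full.
\end{itemize}
If the condition fails, there are a conjunction of atoms $\rho(\tp u)$ and $\Gamma$-sentences $Q\tp z\,\rho(\tp t)$ and $Q'\tp z'\rho(\tp f)$, on disjoint variables, of which the first is true on $A$ and the second false.
\end{lemma}
\begin{proof}
Suppose the condition fails. In $(a)$ take $\forall z\,R(z,\ldots,z)$ and $\forall\tp z'R(\tp z')$, and in $(c)$ take $\exists\tp z\,R(\tp z)$ and $\forall\tp z'R(\tp z')$, for an offending $R$. In $(b)$ let $\rho$ be the conjunction of all non-empty relations on disjoint variables (the canonical relation of \cite{Martin}), and take $\exists\tp z\,\rho(\tp z)$ and $\exists z'\rho(z',\ldots,z')$. Each pair agrees on one-element structures, so $A$ is not $\Gamma$-trivial.

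Suppose the condition holds. Let $B$ have one element, with $R^B$ non-empty iff $R^A$ is full in case $(a)$, and iff $R^A$ is non-empty in the other cases. In $(a)$, a sentence is true iff each of its atoms holds under all assignments, and $A$ and $B$ agree on this. In $(b)$, $A\to B\to A$. In $(c)$, each atom has the same constant value on $A$ as on $B$.
\end{proof}

Our reductions mostly start from one problem. A \emph{term} is one of $0,1,b_1,\ldots,b_n$, where the $b_i$ are Boolean variables. A \emph{program} consists of equations $Y_j(b_1,\ldots,b_n):=\beta_j$, for $1\leq j\leq m$, and a \emph{query} $Y_m(\tp e)$ with $\tp e\in\{0,1\}^n$. Each $\beta_j$ is built with $\wedge$ and $\vee$ from terms and from \emph{calls} $Y_l(s_1,\ldots,s_n)$, whose arguments are terms. The program \emph{accepts} if the query holds in the least solution. It is \emph{acyclic} if each $\beta_j$ calls only $Y_l$ with $l<j$. The following is standard.

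\begin{lemma}\label{lem:programs}
Acceptance is \Ptime-hard for programs with $n=0$, \Pspace-hard for acyclic programs, and \Exptime-hard for programs with one equation.
\end{lemma}
\begin{proof}
The first problem contains monotone circuit value \cite{Goldschlager}.

For the second, take a prenex quantified Boolean formula whose matrix is in negation normal form, and use one bit for each literal. The first equation is the matrix. Each quantifier, from the innermost outwards, gives an equation. It is the disjunction or conjunction of two calls to the previous equation, with the two bits of the quantified variable set to $(1,0)$ and to $(0,1)$.

For the third, take an alternating machine running in polynomial space \cite{CKS}. Regard its tape as circular, and list the cells starting from the scanned one. Use a bit $b_q$ for each state $q$, and a bit $b_{i,a}$ saying that the $i$-th cell holds $a$. Put
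\[ Y(\tp b):=\bigvee_{q,a}\ (b_q\wedge b_{1,a}\wedge\gamma_{q,a}). \]
Here $\gamma_{q,a}$ is $1$ or $0$ if $q$ is accepting or rejecting. If $q$ is existential or universal, it is the disjunction or conjunction of the calls to the successor configurations. A move sets the state, overwrites one cell and rotates the list, so the arguments of these calls are terms. A configuration lies in the least solution iff the machine accepts from it. The query is the initial configuration.
\end{proof}

\section{Logics of Class I}

We begin with a normal form for conjunctive sentences, which will also serve in Section~4. A \emph{system} over a structure $B$ is a list of equations $X_i(\tp v_i):=\exists\tp w_i\,\chi_i$, for $0\leq i\leq m$, where $X_0$ is nullary and the variables in $\tp v_i\tp w_i$ are distinct. Each $\chi_i$ is a conjunction of atoms of the signature and \emph{calls} $X_j(\ldots)$ with $j\geq1$. Their arguments are variables from $\tp v_i\tp w_i$ or elements of $B$, which we call constants. The system is \emph{true} if $X_0$ holds in its greatest solution.

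\begin{lemma}\label{lem:system}
Fix $B$ and $\Gamma\subseteq\{\wedge,\exists,\forall\}$. From a sentence $\varphi$ of $\Gamma\cup\{\nu\}$, or a $\Gamma$-sentence $\varphi$ with definitions, one can compute in logarithmic space a system that is true iff $B\models\varphi$. If $\exists\notin\Gamma$, the system has no quantifiers.
\end{lemma}
\begin{proof}
Rename bound variables apart, and let $\tp v$ list all the first-order variables. For each subformula $\psi$ introduce $X_\psi(\tp v)$, with the right-hand side shown below.
\[
\begin{array}{l|l}
R(\tp y) & R(\tp y)\\
\psi'\wedge\psi'' & X_{\psi'}(\tp v)\wedge X_{\psi''}(\tp v)\\
\exists v\,\psi' & \exists w\,X_{\psi'}(\tp v[v:=w])\\
\forall v\,\psi' & \bigwedge_{b\in|B|}X_{\psi'}(\tp v[v:=b])\\
{}[\nu Y\tp x.\,\psi'](\tp y)\ \mbox{ or }\ Y(\tp y) & X_{\psi'}(\tp v[\tp x:=\tp y])
\end{array}
\]
For an atom $Y(\tp y)$, the tuple $\tp x$ and the body $\psi'$ are those of the operator or definition that introduces $Y$. Finally put $X_0:=X_\varphi(b,\ldots,b)$ for any constant $b$.

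These equations list the moves of the evaluation game for $\varphi$ \cite{Graedel}. Since bound variables are distinct, the other free variables of an operator are not reassigned while play stays in its body. As there is no $\mu$, the verifier wins every infinite play, so her winning positions form the greatest solution.
\end{proof}

A system unfolds into a tree. The root carries equation $0$, and each node has a child for each call in its equation. At each node the quantified variables denote new elements, and the variables on the left-hand side inherit their values from the call. Let $U$ be the possibly infinite structure on the constants and the new elements whose tuples are given by the atoms of the signature at all nodes. We give $U$ the signature of $B^*$, letting each constant be the sole member of its own unary relation.

By induction on $t$, the $t$-th stage of the iteration makes $X_0$ true iff the atoms at depth less than $t$ can be satisfied in $B$. Hence the system is false iff some finite substructure of $U$ has no homomorphism to $B^*$.

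\begin{lemma}\label{lem:nl}
For each fixed structure $O$ in the signature of $B^*$, deciding from a system whether $O\to U$ is in \NL.
\end{lemma}
\begin{proof}
Say that an element of $O$ is \emph{marked} $b$ if it lies in the unary relation for $b$. We reject if an element has two marks. By a tuple of $O$ we now mean one in the signature of $B$, and by a \emph{place} a position in such a tuple. Elements that occupy no place can be sent to constants and ignored.

The algorithm keeps the tuples of $O$ partitioned into groups. Each group sits at an equation, and each of its places is either \emph{closed}, or labelled by a constant or a variable of that equation. Initially each tuple forms its own group. We guess for it an equation, and in it an atom with the same relation symbol, whose arguments become the labels. Three moves are allowed.
\begin{itemize}
\item Merge two groups that sit at the same equation.
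\item Close all the places of an element of $O$, provided they lie in one group and have the same label. If the element is marked $b$, that label must be $b$.
\item If no label in a group at equation $i$ is a quantified variable, choose a call to $X_i$ in some equation. Move the group there, substituting the arguments of the call into its labels.
\end{itemize}
We accept when all groups are at equation $0$ and all places are closed. There are boundedly many places, so logarithmic space suffices.

Reading an accepting run backwards puts each group at a node of the tree, and each tuple at an atom. The label of a place denotes the same element of $U$ until it is closed. The second move therefore ensures that we obtain a homomorphism. Conversely, given a homomorphism, choose for each tuple a node at which its image appears. Move the groups up the tree, deepest first, merging those that meet. Close the places of an element at the node where its image is created, or at the root if its image is a constant. This is an accepting run.
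\end{proof}

\begin{proposition}\label{prop:nlhard}
Let $\wedge\in\Gamma\subseteq\{\wedge,\exists,\forall\}$. If $A$ is not $\Gamma$-trivial, then $(\Gamma\cup\{\nu\})$-$\MC(A)$ is \NL-hard.
\end{proposition}
\begin{proof}
Take $\rho,\tp t,\tp f$ from Lemma~\ref{lem:pair}. Given a digraph $G$ on $\{1,\ldots,n\}$, with $n\geq2$, let $\Phi$ be
\[ \Big[\nu X\tp u_1\ldots\tp u_n.\ \rho(\tp u_n)\wedge\bigwedge_{(i,j)\in G}X(\tp u_1,\ldots,\tp u_{j-1},\tp u_i,\tp u_{j+1},\ldots,\tp u_n)\Big](\tp f,\tp t,\ldots,\tp t). \]
The fixed point says that $\rho$ holds of every block that can be copied to position $n$ along edges of $G$. So $\Phi$ is equivalent to $\rho(\tp t)\wedge\rho(\tp f)$ if $n$ is reachable from $1$, and to $\rho(\tp t)$ otherwise. Hence $Q\tp z\,Q'\tp z'\,\Phi$ is true iff $n$ is not reachable from $1$.
\end{proof}

\begin{proposition}\label{prop:classI}
Let $\Gamma$ be in Class I. Then $(\Gamma\cup\Delta)$-$\MC(A)$ and $\Gamma$-$\DMC(A)$ are in \NL. The former is \NL-complete if $\Delta$ is non-empty and not idle and $A$ is not $\Gamma$-trivial.
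\end{proposition}
\begin{proof}
By duality let $\Gamma=\{\wedge,\forall\}$. Lemmas~\ref{lem:idle} and~\ref{lem:system} give a system over $A$ without quantifiers, so $U$ has domain $|A|$. The system is false iff $U$ contains one of the finitely many tuples missing from the relations of $A$. Apply Lemma~\ref{lem:nl} and the closure of \NL\ under complement. Hardness is Proposition~\ref{prop:nlhard}.
\end{proof}

\section{Logics of Class II}

\subsection{$\{\wedge,\exists,\nu\}$ and $\{\wedge,\exists,\forall,\nu\}$}

Let $\Gamma$ be $\{\wedge,\exists\}$ or $\{\wedge,\exists,\forall\}$, and let $C$ be the $\Gamma$-core of $A$. We may suppose that $||C||\geq2$ and that some relation is non-empty. Otherwise $A$ is $\Gamma$-trivial, every operation on $C$ is a polymorphism, and Proposition~\ref{prop:low} applies.

In Lemma~\ref{lem:system}, a universal quantifier was replaced by constants at no cost, because its scope could be shared. The next lemma goes the other way, and shows that all the constants of $C$ are available in $A$. This is why the \QCSP\ here behaves no worse than the \CSP.

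\begin{lemma}\label{lem:core}
The structures $A$ and $C$ are $\Gamma$-equivalent. Moreover, let $\tp c$ list the elements of $C$, beginning with $\pi_1,\ldots,\pi_r$, and let $D(\tp z)$ be the conjunction of all atoms true of $\tp c$. Let $\Psi(\tp z)$ be a formula of $\{\wedge,\exists,\nu\}$, or a $\{\wedge,\exists\}$-formula with definitions. Then
\[ C\models\Psi(\tp c)\quad\mbox{iff}\quad A\models\forall z_1\ldots z_r\,\exists z_{r+1}\ldots z_{||C||}\ \big(D(\tp z)\wedge\Psi(\tp z)\big). \]
\end{lemma}
\begin{proof}
By the minimality of $C$, the homomorphism $E\to C$ is surjective, and every endomorphism of $C$ fixing the $\pi_i$ is an automorphism. If $r=0$ then $A\to C\to A$, which gives the equivalence. If $r=||A||$, evaluation at a tuple enumerating $|A|$ is a homomorphism $C\to A$, and it is already surjective on the $\pi_i$. Sentences of $\{\wedge,\exists,\forall\}$ are preserved by powers and by surjective homomorphisms. So truth passes from $A$ to $E$, from $E$ to $C$, and from $C$ to $A$.

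Let $\chi(z_1,\ldots,z_r)$ be the displayed sentence without its universal quantifiers. By Lemma~\ref{lem:unfold}, it is equivalent on $A$, $E$ and $C$ to a first-order $\{\wedge,\exists\}$-formula. Such a formula holds in a power iff it holds in each coordinate. So $\chi$ holds of every $r$-tuple of $A$ iff $E\models\chi(\pi_1,\ldots,\pi_r)$. There are homomorphisms both ways between $E$ and $C$ fixing the $\pi_i$, so this is equivalent to $C\models\chi(\pi_1,\ldots,\pi_r)$. That says that $\Psi(h(\tp c))$ holds for some endomorphism $h$ fixing the $\pi_i$. As $h$ is an automorphism, it says that $\Psi(\tp c)$ holds.
\end{proof}

\begin{proposition}\label{prop:upper}
The problems $(\Gamma\cup\{\mu,\nu\})$-$\MC(A)$ and $\Gamma$-$\DMC(A)$ are in \NL\ if $C^*$ has finite duality, and in \Ptime\ if $C$ has an edge polymorphism.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:unfold}, \ref{lem:idle}, \ref{lem:system} and~\ref{lem:core}, it suffices to decide systems over $C$. Under finite duality, a system is false iff one of finitely many fixed structures maps to $U$, and Lemma~\ref{lem:nl} applies. The second claim is Proposition~\ref{prop:edge} in the Appendix.
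\end{proof}

We turn to hardness. Call a relation on $C$ \emph{definable} if a first-order $\{\wedge,\exists\}$-formula with parameters from $C$ defines it. Recall that equality need not be available. A \emph{wire} is a definable set $F$ of tuples, with a definable equivalence relation $\theta$ on $F$ that has at least two classes. A \emph{switch} is a wire together with a definable relation $S(\tp u,\tp v,\tp w)$ and tuples $\tp c_0,\tp c_1$ of elements such that
\[ S(\tp c_0,\cdot,\cdot)=F\times F\qquad\mbox{and}\qquad S(\tp c_1,\cdot,\cdot)=\theta. \]
The relation (\ref{eq:example}) is an example.

\begin{proposition}\label{prop:simulate}
If $C$ has a wire, then $(\Gamma\cup\{\nu\})$-$\MC(A)$ is \Ptime-hard. If $C$ has a switch, then this problem is \Exptime-hard, and $\Gamma$-$\DMC(A)$ is \Pspace-hard.
\end{proposition}
\begin{proof}
Take a program, with $n=0$ if we have only a wire. We represent truth values by the relations $\langle0\rangle:=F\times F$ and $\langle1\rangle:=\theta$. Since $\theta$ is an equivalence relation on $F$,
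\begin{equation}\label{eq:lattice}
\langle s\rangle\cap\langle s'\rangle=\langle s\vee s'\rangle\qquad\mbox{and}\qquad\langle s\rangle\circ\langle s'\rangle=\langle s\wedge s'\rangle.
\end{equation}
Arguments are represented differently: put $\hat0:=\tp c_0$, $\hat1:=\tp c_1$ and $\hat b_i:=\tp u_i$, a block of variables. Let $X$ be a relation variable with arguments $\tp u_1,\ldots,\tp u_n,\tp v_1,\tp w_1,\ldots,\tp v_m,\tp w_m$. Translate each expression $\beta$ into a formula $\beta^\dagger(\tp v,\tp w)$, using new bound variables each time:
\[
\begin{array}{rcl}
0^\dagger &:=& F(\tp v)\wedge F(\tp w),\qquad 1^\dagger\ :=\ \theta(\tp v,\tp w),\qquad b_i^\dagger\ :=\ S(\tp u_i,\tp v,\tp w),\\
(\beta\vee\gamma)^\dagger &:=& \beta^\dagger(\tp v,\tp w)\wedge\gamma^\dagger(\tp v,\tp w),\\
(\beta\wedge\gamma)^\dagger &:=& \exists\tp v'\,\big(\beta^\dagger(\tp v,\tp v')\wedge\gamma^\dagger(\tp v',\tp w)\big),\\
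Y_j(\tp s)^\dagger &:=& F(\tp v)\wedge F(\tp w)\wedge\exists\ldots\,X(\hat{\tp s},\ldots,\tp v,\tp w,\ldots).
\end{array}
\]
In the last line $\tp v,\tp w$ form the $j$-th pair of blocks, and the other pairs are existentially quantified. Consider the greatest fixed point $X$ of $\bigwedge_j\beta_j^\dagger(\tp v_j,\tp w_j)$. Let $X^t$ be its $t$-th stage from above, and $Y^t_j$ the $t$-th stage of the program from below.

We claim that, for $X=X^t$, $\tp e\in\{0,1\}^n$ and $\tp u=\hat{\tp e}$, each $\beta^\dagger$ defines $\langle s\rangle$, where $s$ is the value of $\beta$ at $\tp e$ under $Y^t$. This holds for terms, and by (\ref{eq:lattice}) it is enough to check calls. For $t=0$, $X^0$ is full and each $Y_j^0$ is empty, so a call defines $\langle0\rangle$, as it should. If the claim holds for $t$, then for every $\tp e$
\[ X^{t+1}(\hat{\tp e},\cdot)=\langle Y_1^{t+1}(\tp e)\rangle\times\cdots\times\langle Y_m^{t+1}(\tp e)\rangle. \]
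All the factors are non-empty, so projection to the $j$-th pair returns the $j$-th factor. This proves the claim for $t+1$.

Choose $\theta$-inequivalent $\tp p,\tp q\in F$. Let $\Psi$ be the translation of the query, evaluated at $(\tp p,\tp q)$, with $X$ replaced by the $\nu$-formula just described. Then $\Psi$ holds in $C$ iff the program does not accept. Lemma~\ref{lem:core} removes the parameters, and Lemma~\ref{lem:programs} gives the first two assertions.

For an acyclic program, use instead the definitions $X_j(\tp u,\tp v,\tp w):=\beta_j^\dagger$, and translate a call as $X_j(\hat{\tp s},\tp v,\tp w)$. The parameters are passed as further arguments. The same claim follows by induction on $j$.
\end{proof}

It remains to find wires and switches. From now on $F$ is the set of idempotent binary polymorphisms of $C$, and $p,q\in F$ are the first and second projections. We identify $f\in F$ with the tuple of its values at the pairs $(a,b)$ with $a\neq b$. Then $F$ is definable: take the conjunction of the atoms true in $C^2$, with a variable for each such pair and the parameter $a$ for $(a,a)$. The next argument is essentially that of Larose, Loten and Tardif \cite{LLT}.

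\begin{proposition}\label{prop:wire}
If $C^*$ does not have finite duality, then $C$ has a wire.
\end{proposition}
\begin{proof}
Call $f,g\in F$ \emph{linked} if $(h_1(a_1,b_1),\ldots,h_k(a_k,b_k))\in R$ for every relation $R$ of $C$, all $\tp a,\tp b\in R$ and all $h_1,\ldots,h_k\in\{f,g\}$. By idempotence the same then holds for the relations of $C^*$. Being linked is reflexive and symmetric on $F$, and is defined by a conjunction of atoms. Its $|F|$-fold composition is therefore a definable equivalence relation. If this separates $p$ from $q$, we have a wire. So suppose that $p=f_0,f_1,\ldots,f_\ell=q$ are consecutively linked. We derive finite duality.

Call $O$ \emph{critical} if it has no isolated elements and $O\not\to C^*$, but for each tuple $s$ of $O$ there is a homomorphism $h_s$ to $C^*$ from $O$ with $s$ deleted. Fix a tuple $s$ of such an $O$. Let $d(v)$ be the distance from $v$ to the nearest entry of $s$, where elements are adjacent if they share a tuple. Suppose that some tuple $s'$ has $d\geq\ell$ on all its entries, and put
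\[ h(v):=f_{\min(d(v),\ell)}\big(h_{s'}(v),h_s(v)\big). \]
This agrees with $h_{s'}$ on $s$ and with $h_s$ on $s'$, so it preserves both tuples. On any other tuple $d$ varies by at most $1$, so $h$ preserves it by linkedness. Thus $O\to C^*$, a contradiction. It follows that, in the incidence multigraph of $O$, every vertex is within distance $2\ell+1$ of $s$.

We use the sparse incomparability lemma \cite{FV}: if $I\not\to B$, then for each $g$ there is $I'$ with $I'\to I$ and $I'\not\to B$ whose incidence multigraph has no cycle of length at most $g$. Let $I\not\to C^*$, take $g=4\ell+3$, and delete tuples and elements from $I'$ until a critical $O$ remains. By the bound on distances, $O$ is a tree.

Each element $v$ of this tree lies in at most $||C||$ tuples. Indeed, if distinct tuples $s,s'$ containing $v$ had $h_s(v)=h_{s'}(v)$, we could use $h_{s'}$ on the branch at $v$ through $s$ and $h_s$ elsewhere, obtaining $O\to C^*$. So $O$ has bounded size, and $O\to I$. The finitely many critical structures within this bound witness finite duality.
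\end{proof}

For the switch we need two known theorems. By Day \cite{Day}, a variety is congruence modular iff it has terms $m_0,\ldots,m_N$ such that $m_0(a,b,c,d)=a$, $m_N(a,b,c,d)=d$ and
\begin{equation}\label{eq:day}
\begin{array}{ll}
m_j(a,b,b,a)=a & \mbox{for all } j,\\
m_j(a,a,d,d)=m_{j+1}(a,a,d,d) & \mbox{for even } j<N,\\
m_j(a,b,b,d)=m_{j+1}(a,b,b,d) & \mbox{for odd } j<N.
\end{array}
\end{equation}
By Barto \cite{Barto}, together with \cite{BIMMVW}, a finite structure with finitely many relations whose polymorphism algebra generates a congruence modular variety has an edge polymorphism.

\begin{proposition}\label{prop:switch}
If $C$ has no edge polymorphism, then $C$ has a switch.
\end{proposition}
\begin{proof}
Let $T\subseteq F^3$ consist of the triples of binary operations
\[ \big(\,t(x,x,y,y,x,x),\ \ t(x,y,x,y,x,y),\ \ t(x,y,x,y,y,x)\,\big), \]
where $t$ ranges over the idempotent $6$-ary polymorphisms of $C$. To define $T$, take the conjunction of the atoms true in $C^6$, with parameters for the constant tuples and variables for the others. As $(x,y)$ runs through the pairs of distinct elements, the three displayed patterns give pairwise distinct non-constant tuples. Leave their variables free and quantify the rest. No equality is needed.

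Write $T_f$ for $T(f,\cdot,\cdot)$. For $f,g\in F$, the operation $f(g(x_1,x_5),g(x_6,x_2))$ gives the triple $(p,f,g)$, so $T_p=F\times F$. The operation $f(x_3,x_4)$ gives $(q,f,f)$, so $T_q$ is reflexive on $F$. Exchanging the last two arguments of $t$ shows that $T_q$ is symmetric. Let $S(\tp u,\cdot,\cdot)$ be the $|F|$-fold composition of $T_{\tp u}$. Then $S$ is definable, $S(p,\cdot,\cdot)=F\times F$, and $\theta:=S(q,\cdot,\cdot)$ is an equivalence relation on $F$. We have a switch as soon as $(p,q)\notin\theta$.

Suppose that $(p,q)\in\theta$. Then there are polymorphisms $t_1,\ldots,t_M$ with
\[
\begin{array}{ll}
t_i(x,x,y,y,x,x)=y, & t_i(x,y,x,y,y,x)=t_{i+1}(x,y,x,y,x,y)\quad(i<M),\\
t_1(x,y,x,y,x,y)=x, & t_M(x,y,x,y,y,x)=y.
\end{array}
\]
Define operations of $(a,b,c,d)$ by
\[ m_0:=a,\quad m_{2i-1}:=t_i(b,c,a,d,b,c),\quad m_{2i}:=t_i(b,c,a,d,c,b),\quad m_{2M+1}:=d. \]
At $(a,b,b,a)$, both $m_{2i-1}$ and $m_{2i}$ equal $t_i(b,b,a,a,b,b)=a$. At $(a,a,d,d)$ they equal $t_i(a,d,a,d,a,d)$ and $t_i(a,d,a,d,d,a)$ respectively, which gives the second line of (\ref{eq:day}). They coincide when $b=c$, which gives the third. By the theorems of Day and Barto, $C$ has an edge polymorphism, contrary to assumption.
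\end{proof}

Propositions~\ref{prop:nlhard} and \ref{prop:upper}--\ref{prop:switch} prove Theorems~\ref{thm:main} and~\ref{thm:def} for our two sets $\Gamma$. As for decidability, $C$ can be computed from $A$, triviality is decided by Lemma~\ref{lem:pair}, and finite duality is decidable \cite{LLT}. Finally, $C$ has an edge polymorphism iff $(p,q)$ lies in the computable relation $\theta$ of the last proof. One direction was proved there. The other holds because a switch and an edge polymorphism together would give $\Ptime=\Exptime$.

\subsection{$\{\vee,\forall,\mu\}$ and $\{\vee,\exists,\forall,\mu\}$}

For these fragments both theorems follow by applying the previous subsection to $\overline A$. Martin observed that equality in $A$ becomes disequality in $\overline A$, and used this to classify $\{\vee,\forall,=\}$. Here too it makes the criterion explicit. A Boolean relation is \emph{bijunctive} if it is defined by a 2-CNF, and \emph{affine} if it is defined by linear equations over $\mathbf Z_2$.

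\begin{corollary}
The problem $\{\vee,\forall,=,\mu\}$-$\MC(A)$ is in \Logspace\ if $||A||=1$. It is \Ptime-complete if $||A||=2$ and the relations of $\overline A$ are all bijunctive or all affine. In every other case it is \Exptime-complete.
\end{corollary}
\begin{proof}
Let $||A||\geq2$. Since $\neq$ is a relation of $\overline A$, this structure is its own core. On three or more elements, the only idempotent operations preserving $\neq$ are the projections \cite{GL}, and no projection is an edge operation. On two elements, $\exists u\,(v\neq u\wedge u\neq w)$ defines equality, which is a wire. By Post's classification \cite{Post}, if $\overline A$ has an idempotent polymorphism other than a projection, then it has one of $\min$, $\max$, majority and $x+y+z$. The first two do not preserve $\neq$. The last two characterise the bijunctive and the affine relations, and each yields an edge polymorphism.
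\end{proof}

\section{Logics of Class III}

With both connectives present, a program can be copied directly into the logic.

\begin{proposition}\label{prop:classIII}
Let $\Gamma$ be in Class III and $\Delta$ be non-empty. If $A$ is not $\Gamma$-trivial, then $(\Gamma\cup\Delta)$-$\MC(A)$ is \Exptime-complete and $\Gamma$-$\DMC(A)$ is \Pspace-complete.
\end{proposition}
\begin{proof}
By de Morgan's laws, duality and Lemma~\ref{lem:pair}$(c)$, we may take $\Gamma$ to be $\{\wedge,\vee,\exists\}$ or $\{\wedge,\vee,\exists,\forall\}$. Take $\rho,\tp t,\tp f$ from Lemma~\ref{lem:pair}, and put $\hat1:=\tp t$, $\hat0:=\tp f$ and $\hat b_i:=\tp u_i$.

Suppose that $\mu\in\Delta$, and take a program with one equation $Y:=\beta$ and query $Y(\tp e)$. Obtain $\psi$ from $\beta$ by replacing each call $Y(\tp s)$ with $X(\hat{\tp s})$, and each term $s$ outside a call with $\rho(\hat s)$. Put $\Phi:=[\mu X\tp u_1\ldots\tp u_n.\,\psi](\hat{\tp e})$. Under any assignment making $\rho(\tp t)$ true and $\rho(\tp f)$ false, induction gives $X^t(\hat{\tp s})=Y^t(\tp s)$ for all stages $t$ and all $\tp s\in\{0,1\}^n$. Hence the matrix of
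\[ Q\tp z\,Q'\tp z'\ \big(\rho(\tp t)\wedge(\rho(\tp f)\vee\Phi)\big) \]
is equivalent to $\rho(\tp t)$ if the program accepts, and to $\rho(\tp t)\wedge\rho(\tp f)$ if it does not. So this sentence is true iff the program accepts.

If $\Delta=\{\nu\}$, first exchange $\wedge$ with $\vee$ and $0$ with $1$ throughout the program and its query. The new query holds in the greatest solution iff the old program does not accept, and we proceed as before with $\nu$. For an acyclic program we use one definition for each equation, passing $\tp z,\tp z'$ as further arguments. Lemma~\ref{lem:programs} completes the proof.
\end{proof}

Together with Propositions~\ref{prop:low} and~\ref{prop:classI} and Section~4, this completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:def}.

\section{Further Work}

We have not allowed simultaneous fixed points. With them, and with both connectives and both operators, even a one-element structure can encode Boolean equation systems, and so parity games. A classification for that syntax must therefore wait on the complexity of those games.

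The finiteness of the signature is used in Barto's theorem and in Proposition~\ref{prop:classI}. Function symbols give atoms with unboundedly many variables, and we do not know what happens with them even in Class I. Nor have we considered infinite structures, or the fragments of transitive closure logic.

Finally, our decision procedure passes through a structure $E$ of doubly exponential size when both quantifiers are present. It would be interesting to know how large the $\Gamma$-core can be, and what it really costs to recognise the polynomial cases.

\begin{thebibliography}{99}\small

\bibitem{Barto} {\sc Barto, L.} Finitely related algebras in congruence modular varieties have few subpowers. {\em J. Eur. Math. Soc. 20} (2018).

\bibitem{BIMMVW} {\sc Berman, J., Idziak, P., Markovi\'c, P., McKenzie, R., Valeriote, M., and Willard, R.} Varieties with few subalgebras of powers. {\em Trans. Amer. Math. Soc. 362} (2010).

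\bibitem{BCV} {\sc Bova, S., Chen, H., and Valeriote, M.} Generic expression hardness results for primitive positive formula comparison. {\em Inform. and Comput. 222} (2013).

\bibitem{Bulatov} {\sc Bulatov, A.} A dichotomy theorem for nonuniform CSPs. In {\em FOCS} (2017).

\bibitem{BD} {\sc Bulatov, A., and Dalmau, V.} A simple algorithm for Mal'tsev constraints. {\em SIAM J. Comput. 36} (2006).

\bibitem{CKS} {\sc Chandra, A., Kozen, D., and Stockmeyer, L.} Alternation. {\em J. ACM 28} (1981).

\bibitem{CMM} {\sc Chen, H., Madelaine, F., and Martin, B.} Quantified constraints and containment problems. {\em Log. Methods Comput. Sci. 11} (2015).

\bibitem{CV} {\sc Chen, H., and Valeriote, M.} Learnability of solutions to conjunctive queries. {\em J. Mach. Learn. Res. 20} (2019).

\bibitem{CM} {\sc Cuvelier, A., and Morvan, R.} A dichotomy theorem for homomorphism problems on automatic structures. arXiv:2602.18238 (2026).

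\bibitem{Day} {\sc Day, A.} A characterization of modularity for congruence lattices of algebras. {\em Canad. Math. Bull. 12} (1969).

\bibitem{FV} {\sc Feder, T., and Vardi, M.} The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. {\em SIAM J. Comput. 28} (1998).

\bibitem{Goldschlager} {\sc Goldschlager, L.} The monotone and planar circuit value problems are log space complete for P. {\em SIGACT News 9} (1977).

\bibitem{Graedel} {\sc Gr\"adel, E.} Finite model theory and descriptive complexity. In {\em Finite Model Theory and Its Applications}, Springer (2007).

\bibitem{GL} {\sc Greenwell, D., and Lov\'asz, L.} Applications of product colouring. {\em Acta Math. Acad. Sci. Hungar. 25} (1974).

\bibitem{IMMVW} {\sc Idziak, P., Markovi\'c, P., McKenzie, R., Valeriote, M., and Willard, R.} Tractability and learnability arising from algebras with few subpowers. {\em SIAM J. Comput. 39} (2010).

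\bibitem{LLT} {\sc Larose, B., Loten, C., and Tardif, C.} A characterisation of first-order constraint satisfaction problems. {\em Log. Methods Comput. Sci. 3} (2007).

\bibitem{LT} {\sc Larose, B., and Tesson, P.} Universal algebra and hardness results for constraint satisfaction problems. {\em Theoret. Comput. Sci. 410} (2009).

\bibitem{LW} {\sc Lengauer, T., and Wagner, K.} The correlation between the complexities of the nonhierarchical and hierarchical versions of graph problems. {\em J. Comput. System Sci. 44} (1992).

\bibitem{Lynch} {\sc Lynch, N.} Log space recognition and translation of parenthesis languages. {\em J. ACM 24} (1977).

\bibitem{MM} {\sc Madelaine, F., and Martin, B.} On the complexity of the model checking problem. {\em SIAM J. Comput. 47} (2018).

\bibitem{MHSR} {\sc Marathe, M., Hunt III, H., Stearns, R., and Radhakrishnan, V.} Complexity of hierarchically and 1-dimensional periodically specified problems I: hardness results. In {\em Satisfiability Problem: Theory and Applications}, DIMACS Series 35 (1997).

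\bibitem{Martin} {\sc Martin, B.} Dichotomies and duality in first-order model checking problems. arXiv:cs/0609022 (2006).

\bibitem{Oprsal} {\sc Opr\v{s}al, J.} Taylor's modularity conjecture and related problems for idempotent varieties. {\em Order 35} (2018).

\bibitem{Post} {\sc Post, E.} {\em The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press (1941).

\bibitem{Vardi} {\sc Vardi, M.} The complexity of relational query languages. In {\em STOC} (1982).

\bibitem{Zhuk} {\sc Zhuk, D.} A proof of the CSP dichotomy conjecture. {\em J. ACM 67} (2020).

\bibitem{ZhukQ} {\sc Zhuk, D.} $\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem. arXiv:2404.03844 (2024).

\bibitem{ZM} {\sc Zhuk, D., and Martin, B.} QCSP monsters and the demise of the Chen conjecture. {\em J. ACM 69} (2022).

\end{thebibliography}

\section{Appendix: Computing with Few Subpowers}

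Fix a structure $C$ with a $k$-edge polymorphism $e$. A \emph{subpower} is a relation on $|C|$ closed under $e$. The relations of $C$, equality and the singletons are subpowers, and so is anything defined from subpowers with $\wedge$ and $\exists$. We use the following representation theorem.

\begin{theorem}[\cite{BIMMVW,IMMVW}]\label{thm:frames}
There are operations $d$ and $p$, composed from $e$, such that $p(x,y,y)=x$, $p(x,x,y)=d(x,y)$ and the following holds. Call $(i,a,b)$ a \emph{fork} of $R\subseteq|C|^n$ if $d(a,b)=b$ and there are $\tp f,\tp g\in R$ that agree before coordinate $i$ and have $f_i=a$, $g_i=b$. If $R$ is a subpower, and $R'\subseteq R$ has the same forks and the same projections to all sets of at most $k$ coordinates, then $R'$ generates $R$ under $e$.
\end{theorem}

We call such an $R'$ a \emph{frame} of $R$. Keeping only two witnesses for each fork and one for each projected tuple prunes a frame to size $O(n^k)$, and we do this after every step. The procedures below are those of \cite{BD,IMMVW}. We recall them because our relations have unbounded arity and are known only through their frames.

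\begin{lemma}\label{lem:frames}
Given an equation of a system over $C$, and frames of subpowers interpreting its calls, a frame of the relation defined by its right-hand side can be computed in polynomial time.
\end{lemma}
\begin{proof}
We repeatedly use one observation. If $\tp f,\tp g$ witness the fork $(i,a,b)$ and $h_i=a$, then $p(\tp h,\tp f,\tp g)$ agrees with $\tp h$ before $i$ and has $b$ at $i$. Let a frame of $R$ be given.

\emph{Searching.} For a set $J$ of boundedly many coordinates, we can find a member of $R$ above each tuple of the projection of $R$ to $J$. Starting from the frame, apply $e$ repeatedly, and keep a result only if its projection to $J$ is new.

\emph{Fixing a prefix.} Suppose that $R$ is constant on its first $j-1$ coordinates, and let $R_1:=\{\tp f\in R:f_j=c\}$. Searching gives witnesses for the projections of $R_1$, and hence for its forks with $a=b$. Any other fork $(i,a,b)$ of $R_1$ has $i>j$ and is a fork of $R$. For each such fork of $R$, witnessed by $\tp f,\tp g$, search for $\tp h\in R_1$ with $h_i=a$. If there is none, the fork is lost. Otherwise $\tp h$ and $p(\tp h,\tp f,\tp g)$ witness it in $R_1$. By iterating, we can fix any prefix.

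\emph{Imposing a constraint.} Let $R_2$ consist of the members of $R$ whose projection to a bounded set $J$ lies in a given subpower. Searching again handles the projections. For each $(i,a,b)$ with $d(a,b)=b$, search for $\tp h\in R_2$ with $h_i=a$. By the observation, $(i,a,b)$ is a fork of $R_2$ iff $\tp h$ exists and some member of $R_2$ agrees with $\tp h$ before $i$ and has $b$ at $i$. To find such a member, fix that prefix in $R$ and search on $J\cup\{i\}$.

It is immediate from the definition that a product of two frames is a frame of the product. Likewise, projecting a frame to an initial segment of the coordinates gives a frame of the projection. Now form, one factor at a time, the product of a copy of $|C|$ for each variable of the equation, with the free variables first, and of the relation for each call. Impose the atoms of the signature. Tie each coordinate of each call to its argument by an equality or a singleton. Finally, project to the free variables.
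\end{proof}

\begin{proposition}\label{prop:edge}
If $C$ has an edge polymorphism, the truth of a system over $C$ can be decided in polynomial time.
\end{proposition}
\begin{proof}
Start with every $X_i$ full, and compute frames of the successive stages by Lemma~\ref{lem:frames}. For each $X_i$ the stages form a descending chain of subpowers. By Theorem~\ref{thm:frames}, each proper descent loses a fork, or a tuple from a projection to at most $k$ coordinates. A relation of arity $n$ has $O(n^k)$ of these. So after polynomially many rounds there is a round in which nothing is lost. At that point we have frames of the greatest solution, and we read off $X_0$.
\end{proof}

\end{document}
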